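# CENSORED LIKELIHOOD ESTIMATION FOR A HEAVY TAIL WITH A LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

## Summary

Peng & Qi (2004) estimate the first and second order parameters of a heavy tail by fitting a sum of two powers to the $k$ largest of $n$ observations. We ask what this fit estimates when there is no second power. The tail is taken to be $x^{-\alpha}$ times a smoothly varying function of $\log x$ with index $\theta\ne0$, such as $(\log x)^\theta$. Fitted densities must be nonnegative, and $k=o(n)$ must exceed a suitable power of $\log(n/k)$.

For $\theta<1$ and any fixed number $m$ of powers, the censored likelihood has a unique global maximizer with probability tending to one. Its rescaled exponents converge to the zeros of the Laguerre polynomial $L_m^{(-\theta-1)}$, and we find their joint limit law. For $\theta>1$ the two-power likelihood has, with probability tending to one, no maximizer unless the exponents are allowed to merge. The estimator of Feuerverger & Hall (1999) removes asymptotically half of the bias of the Hill estimator. With merging allowed, that of Peng & Qi removes more than half if and only if $0<\theta<4$.

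**Key words:** Bias, censored likelihood, Gauss quadrature, Laguerre polynomial, log-gamma distribution, slow variation, tail index.

## 1. Introduction

A tail index is estimated from the top of the sample, where the Pareto law holds only approximately, and so estimates of it are biased. Let $X_{n,1}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$, and put $Y_i=i\log(X_{n,n-i+1}/X_{n,n-i})$. The bias of the estimator $\hat\alpha_H=k/\sum_{i=1}^kY_i$ of Hill (1975) is usually treated under the assumption
$$1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad \beta>\alpha>0.\tag{1}$$

Feuerverger & Hall (1999) model the $Y_i$ as independent exponential variables with means $\alpha^{-1}\exp\{D(i/n)^{\beta_1}\}$. Maximizing that likelihood over $\alpha>0$, $D\in\mathbb R$ and $\beta_1>0$ gives their estimator $\hat\alpha_{FH}$. Peng & Qi (2004) instead insert the two powers in (1) into a censored likelihood. Assuming that the likelihood equations have a solution, they obtain the same asymptotic variance as for $\hat\alpha_{FH}$, and they argue from simulations that their estimator is the better one.

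This theory needs the second order index $\rho=1-\beta/\alpha$ to be strictly negative. So does the theory of the bias corrections in Caeiro, Gomes & Pestana (2005), Beirlant, Joossens & Segers (2009), Liang & Nolde (2026) and Zhou (2026). Yet the Hill estimator is at its worst when $\rho=0$. The standard examples have the form
$$1-F(x)=x^{-\alpha}g(\log x)\ \text{ for large }x,\qquad \lim_{t\to\infty}\frac{t^lg^{(l)}(t)}{g(t)}=\theta(\theta-1)\cdots(\theta-l+1),\quad l\ge1,\tag{2}$$
with $\alpha>0$ and $\theta\neq0$. That is, $g>0$ is smoothly varying with index $\theta$; see Bingham, Goldie & Teugels (1987, Section 1.8). The tail $1/(x\log x)$ of the "Hill horror plot" in Embrechts, Klüppelberg & Mikosch (1997) has $\theta=-1$. The log-gamma distribution with shape $\theta+1$ satisfies (2), so a product of $j\ge2$ i.i.d. Pareto variables has $\theta=j-1$.

Under (2) there is no $\beta$ to estimate. A statistician who does not know this will still fit two powers. Does the fit exist, and what does it estimate? We answer both questions for the global maximizer over nonnegative densities, when $k$ satisfies condition (4) below. For $\theta<1$ we treat any fixed number of powers. We also find the limit of $\hat\alpha_{FH}$, which shows that the two methods differ at first order. As far as we know, neither limit has been obtained before.

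The closest ideas come from mixture models. Gauss quadrature underlies the moment estimators of Lindsay (1989) and Wu & Yang (2020). Heinrich & Kahn (2018) give minimax rates for nearly coincident components. Katsevich & Bandeira (2023) relate likelihood maximization to moment matching in Gaussian mixtures with a weak signal. In our problem the weights may be negative and the exponents are unbounded. Moreover, for $\theta>0$ the moments being matched belong to no probability distribution, and this is why the estimator can fail to exist.

Section 2 defines the estimators and states the results, Section 3 compares the estimators, and the Appendix contains the proofs.

## 2. Methodology

Put $T=X_{n,n-k}$ and $Z_i=\log(X_{n,n-i+1}/T)$ for $i=1,\dots,k$. Approximating $1-F(x)$ above $T$ by $\sum_{j=1}^mc_jx^{-a_j}$ gives the censored likelihood
$$\Big(1-\sum_jc_jT^{-a_j}\Big)^{n-k}\prod_{i=1}^k\sum_jc_ja_jX_{n,n-i+1}^{-a_j-1}.$$
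Write $\pi=\sum_jc_jT^{-a_j}$ and $w_j=c_jT^{-a_j}/\pi$. The likelihood is proportional to $\pi^k(1-\pi)^{n-k}\prod_if(Z_i)$, where
$$f(y)=\sum_{j=1}^mw_ja_je^{-a_jy},\qquad 0<a_1<\dots<a_m,\quad\sum_jw_j=1.\tag{3}$$
Hence $\hat\pi=k/n$, and it remains to maximize $\Lambda(f)=\prod_if(Z_i)$. The case $m=1$ gives the Hill estimator. The case $m=2$ gives the estimator $(\hat\alpha,\hat\beta)=(\hat a_1,\hat a_2)$ of Peng & Qi.

Let $\mathcal F_m$ be the class of functions (3), with real weights, that are nonnegative on $[0,\infty)$. Without nonnegativity $\Lambda$ is unbounded for $m=2$: let $a_2\to\infty$ and then $w_1\to\infty$. Let $\bar{\mathcal F}_m\supset\mathcal F_m$ consist of the densities on $[0,\infty)$ that solve $\prod_j(d/dy+a_j)f=0$ for some $0<a_1\le\dots\le a_m$. For $m=2$ this adds the tails $x^{-a}(c+d\log x)$, in which the two exponents have merged.

We assume that $m$ is fixed and
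$$k\to\infty,\qquad \frac kn\to0,\qquad\frac{\sqrt k}{(\log k)\{\log(n/k)\}^{2m-1}}\to\infty.\tag{4}$$
For example, $k=[n^a]$ with $0<a<1$ satisfies (4) for every $m$. Under (2) and (4), $\alpha\log T/\log(n/k)\xrightarrow{p}1$.

Write $(b)_l=b(b+1)\cdots(b+l-1)$, and define the monic Laguerre polynomial
$$q_m(x)=(-1)^mm!\,L_m^{(-\theta-1)}(x)=\sum_{l=0}^m(-1)^{m-l}\binom ml(l-\theta)_{m-l}\,x^l.$$
For $0\ne\theta<1$ its zeros $\xi_1<\dots<\xi_m$ are real and simple; see Lemma 5. The zeros of $q_2$ are $1-\theta\pm\sqrt{1-\theta}$.

**Theorem 1.** *Suppose (2) holds with $0\neq\theta<1$, and $k$ satisfies (4). With probability tending to one, $\Lambda$ has a unique maximizer over $\bar{\mathcal F}_m$, and this maximizer lies in $\mathcal F_m$ and has nonzero weights. Its exponents satisfy*
$$(\hat a_j-\alpha)\log T\xrightarrow{p}\xi_j,\qquad j=1,\dots,m.$$

Let $p_t$ be the density of $\log X-t$ given $\log X>t$, where $X$ has distribution $F$.

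**Theorem 2.** *Under the conditions of Theorem 1, for large $t$ there is a unique maximizer of $\int p_t\log f$ over $\bar{\mathcal F}_m$. If $\bar a_1(t)<\dots<\bar a_m(t)$ are its exponents, then*
$$\frac{\sqrt k}{\{\log(n/k)\}^{2m-2}}\big(\hat a_j-\bar a_j(\log T)\big)_{j\le m}\xrightarrow{d}\frac{\alpha\,\mathcal N}{m!\,(-\theta)_m}\,(\xi_1,\dots,\xi_m),$$
*where $\mathcal N$ is a single standard normal variable.*

For $\theta>1$ the zeros of $q_2$ are not real, and the behaviour changes.

**Theorem 3.** *Suppose (2) holds with $\theta\ge1$, and $k$ satisfies (4) with $m=2$. With probability tending to one, $\Lambda$ attains its maximum over $\bar{\mathcal F}_2$. For any choice of maximizer,*
$$(\hat a_j-\alpha)\log T\xrightarrow{p}\sqrt\theta-\theta,\qquad j=1,2.$$
*If $\theta>1$, then with probability tending to one every maximizer has $\hat a_1=\hat a_2$, and the supremum of $\Lambda$ over $\mathcal F_2$ is not attained.*

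**Theorem 4.** *Suppose (2) holds with $\theta\ne0$, and $k$ satisfies (4) with $m=2$. With probability tending to one, the likelihood of Feuerverger & Hall attains its maximum. For any choice of maximizer,*
$$(\hat\alpha_{FH}-\alpha)\log T\xrightarrow{p}-\theta/2.$$

**Remark 1.** For $\theta<0$, the function $(1+u)^\theta$ is the Laplace transform of a gamma variable $\Gamma$ with shape $-\theta$. The tail above $T$ therefore resembles a Pareto tail with random index $\alpha+\Gamma/\log T$. The likelihood replaces the law of $\Gamma$ by its $m$-point Gauss rule; the proof shows that the weights converge too. For $0<\theta<1$ the same happens with a signed rule.

**Remark 2.** For $m=2$, the maximizer in Theorem 1 solves the likelihood equations of Peng & Qi, so existence need not be assumed. Both exponents tend to $\alpha$, and their gap estimates the power of the logarithm:
$$1-\tfrac14(\hat\beta-\hat\alpha)^2\log^2T\xrightarrow{p}\theta.$$
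Also, $\frac12(\hat\alpha+\hat\beta)-\frac14(\hat\beta-\hat\alpha)^2\log T$ estimates $\alpha$ with error $o_p(1/\log T)$.

**Remark 3.** Suppose the limits in (2) are approached at rate $O(1/t)$, as for $g(t)=ct^\theta$ and for log-gamma distributions. The proof of Theorem 2 then gives $\bar a_j(t)=\alpha+\xi_j/t+O(t^{-2})$. If in addition $\sqrt k=o(\{\log(n/k)\}^{2m})$, one may centre at $\alpha+\xi_j/\log T$.

**Remark 4.** Our results concern global maximizers and do not exclude other stationary points. We do not treat $\theta\ge1$ with $m\ge3$, or slowly varying factors outside (2).

## 3. Comparison of the estimators

**3.1. Two powers.** Assume (2), and (4) with $m=2$. The mean of $p_t$ is $\alpha^{-1}+\theta/(\alpha^2t)+o(1/t)$ and its variance is bounded. This gives the familiar relation $(\hat\alpha_H-\alpha)\log T\xrightarrow{p}-\theta$. Let $\hat\alpha$ be the smaller exponent of a maximizer over $\bar{\mathcal F}_2$. By Theorems 1, 3 and 4,
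$$\frac{\hat\alpha_{FH}-\alpha}{\hat\alpha_H-\alpha}\xrightarrow{p}\frac12,\qquad
\frac{\hat\alpha-\alpha}{\hat\alpha_H-\alpha}\xrightarrow{p}R(\theta)=\begin{cases}\dfrac{\sqrt{1-\theta}}{1+\sqrt{1-\theta}},&0\ne\theta<1,\\[2mm]1-\theta^{-1/2},&\theta\ge1.\end{cases}$$

Both methods thus improve on the Hill estimator, although both models are wrong. With probability tending to one, $\hat\alpha$ is closer to $\alpha$ than $\hat\alpha_{FH}$ if $0<\theta<4$, and farther if $\theta<0$ or $\theta>4$. Table 1 gives some values.

Table 1: *Limiting error as a fraction of the error of the Hill estimator.* The entries are computed from the formulae above.

| $\theta$ | $-3$ | $-1$ | $-1/2$ | $1/2$ | $1$ | $2$ | $4$ | $9$ |
|---|---|---|---|---|---|---|---|---|
| $\hat\alpha$ | 0.667 | 0.586 | 0.551 | 0.414 | 0 | 0.293 | 0.5 | 0.667 |
| $\hat\alpha_{FH}$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

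**3.2. More powers.** Under Theorem 1, the corresponding fraction for $\hat a_1$ is $R_m=-\xi_1/\theta$. The coefficients of $q_m$ give
$$\sum_j\xi_j^{-1}=-\frac m\theta,\qquad\sum_j\xi_j^{-2}=\frac{m(m-\theta)}{\theta^2(1-\theta)}.$$
Using the signs of the zeros in Lemma 5, we obtain
$$\frac1m\le R_m\le\frac{1-\theta}{m-\theta}\quad(\theta<0),\qquad\qquad 0<R_m\le\frac1m\quad(0<\theta<1).$$
So $m$ powers leave a fraction $O(1/m)$ of the bias. By Theorem 2, each extra power increases the order of the random error by a factor $\log^2(n/k)$.

## Appendix

### A. Notation and lemmas

Raising the observations to the power $\alpha$, we may take $\alpha=1$. Given $\log T=t$ with $t$ large, the $Z_i$ are the order statistics of a sample from $p=p_t$. It therefore suffices to prove Theorems 1–3 conditionally, along an arbitrary sequence $t\sim\log(n/k)$. Let $P$ be the law with density $p$, and let $P_k$ be the empirical law of the $Z_i$. Put
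$$\epsilon=1/t,\qquad N=2m-1,\qquad\delta=k^{-1/2}\log k,\qquad\psi(u)=\min(u^2,|u|).$$
By (4), $\delta=o(\epsilon^N)$. Constants $C$ do not depend on $n$. We write $\bar O(\eta)$ for a function of $y\ge0$ bounded in absolute value by $C\eta(1+y)^Ce^{C\epsilon y}$.

Write the survival function of a density $f$ as $e^{-y}G(\epsilon y)$, so that
$$f(y)=e^{-y}\{G(\epsilon y)-\epsilon G'(\epsilon y)\}.$$
Put $\nu_l=(-1)^lG^{(l)}(0)$ and $\nu=(\nu_1,\dots,\nu_N)$. Call $f$ *regular* if $|G^{(l)}|\le CG$ on $[0,\infty)$ for $1\le l\le2m$. Any $G$ with $G(0)=1$ that satisfies these inequalities has $e^{-Cu}\le G(u)\le e^{Cu}$, and defines a density for small $\epsilon$. For regular $f$, Taylor's formula gives
$$f(y)=e^{-y}\Big\{\sum_{l=0}^N\epsilon^l\nu_l\pi_l(y)+\bar O(\epsilon^{N+1})\Big\},\qquad f(y)\ge\tfrac12e^{-(1+C\epsilon)y}.\tag{5}$$
Here $\pi_l$ is the polynomial of degree $l$ defined by
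$$(1+s)e^{-sy}=\sum_{l\ge0}s^l\pi_l(y).\tag{6}$$

The density $p$ has $G(u)=g(t+tu)/g(t)$. By (2) it is regular, and its coefficients satisfy $\nu_l(t)\to\nu_l^0=(-\theta)_l$. For regular $f$ put $\Delta_l=\epsilon^l\{\nu_l-\nu_l(t)\}$, $1\le l\le N$. From (5) and the linear independence of the $\pi_l$,
$$f-p=e^{-y}\Big\{\sum_{l=1}^N\Delta_l\pi_l+\bar O(\epsilon^{N+1})\Big\},\qquad|\Delta|\le C(\|f-p\|_1+\epsilon^{N+1}).\tag{7}$$

For $f\in\bar{\mathcal F}_m$ write $a_j=1+\epsilon x_j$. Then $G(u)=\mathcal L(e^{-xu})$ for a linear functional $\mathcal L$ acting on the variable $x$. For $f\in\mathcal F_m$ we have $\mathcal L\phi=\sum_jw_j\phi(x_j)$. At a repeated node, $\mathcal L$ also involves the derivatives of $\phi$ of order less than the multiplicity. In either case $\nu_l=\mathcal Lx^l$.

We need five lemmas.

**Lemma 1.** *Let $\lambda=k^{-1}\log k$. Suppose a signed measure $\zeta$ and a probability measure $P$, on the line or on the integers, satisfy*
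$$|\zeta(I)|\le C\{(\lambda P(I))^{1/2}+\lambda\}\quad\text{for all intervals }I.\tag{8}$$
*Suppose $|v|\le C\log k$, and for $s>0$ the sets $\{v>s\}$ and $\{v<-s\}$ are unions of at most $C$ intervals. Then*
$$|\zeta v|\le C'\{\delta(P\psi(v))^{1/2}+\delta^2\}.$$

*Proof.* Integrating over level sets bounds $|\zeta v|$ by a multiple of
$$\int_0^{C\log k}\{(\lambda P(|v|>s))^{1/2}+\lambda\}\,ds.$$
The second term and the range $s<1/k$ contribute $O(\delta^2)$. For the rest, apply the Cauchy–Schwarz inequality with
$$\int_{1/k}^{C\log k}\frac{ds}{s\wedge1}=O(\log k),\qquad\int_0^\infty(s\wedge1)P(|v|>s)\,ds\le P\psi(v).\qquad\square$$

**Lemma 2.** *Let $f^*\in\bar{\mathcal F}_m$ be regular, with $\nu_l=\nu_l(t)$ for $l<r$, where $r\le2m$. With probability tending to one, every $f\in\bar{\mathcal F}_m$ with $\Lambda(f)\ge\Lambda(f^*)$ satisfies $\|f-p\|_1\le C(\epsilon^r+\delta)$.*

*Proof.* We first bound $f$ by an argument of the kind used in Turán (1984). Let $B_hf(y)=f(y-h)$. The operator $\prod_j(1-e^{-a_jh}B_h)$ annihilates $f$, so
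$$f(y)\le\sum_{l=1}^m\binom mlf(y-lh),\qquad0<h\le y/m.$$
Integrating over $h$ gives $f(y)\le m2^m/y$.

Following a standard device (van de Geer, 2000), put $\bar f=(f+f^*)/2$ and $v=\min\{\log(\bar f/f^*),6\log k\}$. Note that $v\ge-\log2$. With probability tending to one all $Z_i$ lie in $[k^{-2},2\log k]$. By the bound on $f$ and by (5), the truncation is then inactive at the data. Concavity of the logarithm gives $P_kv\ge0$.

For any constant $c$, the exponential polynomial $f-cf^*$ vanishes identically or has at most $2m-1$ real zeros. So the level sets of $v$ are as in Lemma 1. Also, $\zeta=P_k-P$ satisfies (8) with probability tending to one. To see this, apply Bernstein's inequality to the $O(k^2)$ intervals whose endpoints are $j/k$-quantiles of $P$, and bracket any other interval between two of these.

Let $K=P\log(p/\bar f)$ and $K^*=P\log(p/f^*)$. By (5) and (7),
$$K^*\le\int(p-f^*)^2/f^*=O(\epsilon^{2r}).$$
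The inequalities $e^u-1-u\ge\psi(u)/3$ and $\psi(u+u')\le4\{\psi(u)+\psi(u')\}$ give $P\psi(v)\le12(K+K^*)$. Since $Pv\le K^*-K$, Lemma 1 yields
$$0\le K^*-K+C\{\delta(K+K^*)^{1/2}+\delta^2\}.$$
Hence $K\le C(K^*+\delta^2)$. Finally, apply Pinsker's inequality to both terms of $f-p=2(\bar f-p)-(f^*-p)$. $\square$

The next lemma requires no bound on the exponents or weights.

**Lemma 3.** *Let $z(x)=x/(1+\epsilon x/2)$ and $\mu_l=\mathcal Lz^l$. Uniformly in $f\in\bar{\mathcal F}_m$,*
$$\mu_l=\nu_l(t)+O(\epsilon+\epsilon^{-l}\|f-p\|_1),\qquad1\le l\le N.$$

*Proof.* The functions $1$ and $a/(a+1)^i$, $1\le i\le l$, span the polynomials of degree at most $l$ in $1/(a+1)$. So there is a bounded function $b_l$, equal to a constant plus $e^{-y}$ times a polynomial, such that
$$\int_0^\infty b_l(y)ae^{-ay}dy=\Big(2\,\frac{a-1}{a+1}\Big)^l,\qquad a>0.$$
Taking $a=1+\epsilon x$ and applying $\mathcal L$ gives $\int b_lf=\epsilon^l\mu_l$. Taking $a=1+s$ and using (6) shows that $\int b_l\pi_ie^{-y}dy$ is $0$ for $i<l$ and $1$ for $i=l$. By (5), $\int b_lp=\epsilon^l\{\nu_l(t)+O(\epsilon)\}$. Subtract the two integrals. $\square$

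We next write the likelihood equations in a form that survives the merging of exponents. Let $f\in\mathcal F_m$ be regular, with bounded $x_j$. For $0\le i\le N$, let $e_i(y)$ be $(-1)^ii!$ times the divided difference of $a\mapsto e^{-ay}$ at the first $i+1$ terms of $a_1,a_1,\dots,a_m,a_m$. By the Hermite–Genocchi formula,
$$e_i(y)=e^{-y}y^i\,E\exp(-\epsilon y\tilde x),\tag{9}$$
where $\tilde x$ is a convex combination of the corresponding $x_j$ with coefficients uniform on the simplex.

Let $L_l=L_l^{(0)}$. Form $\phi_l$ from $e^{-y}L_l(y)$ by replacing each $e^{-y}y^i$ with $e_i(y)$, and define
$$\tau=(\phi_1/f,\dots,\phi_N/f),\qquad\Psi=\int\tau\,(dP_k-f\,dy).$$
By (5) and (9), $\tau_l=L_l+\bar O(\epsilon)$ and $\tau_l'=\bar O(1)$. Put $M_{li}=\int L_l\pi_ie^{-y}dy$ for $1\le l,i\le N$. Since $\int L_l(y)ae^{-ay}dy=(1-1/a)^l$, equation (6) shows that $M$ is upper triangular with unit diagonal.

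**Lemma 4.** *Uniformly over such $f$,*
$$\Psi=-\{M+O(\epsilon)\}\Delta+O(\epsilon^{N+1})+O_p(k^{-1/2}).\tag{10}$$
*If $f$ is a stationary point of $\Lambda$ with nonzero weights, then $\Psi=0$.*

*Proof.* Integration by parts gives $|(P_k-P)h|\le\int|h'(y)|\,|(P_k-P)(y,\infty)|\,dy$. Moreover $E|(P_k-P)(y,\infty)|\le k^{-1/2}e^{-(1-C\epsilon)y/2}$. Therefore
$$(P_k-P)h=O_p(k^{-1/2})\quad\text{uniformly over }h\text{ with }h'=\bar O(1).\tag{11}$$
Now (10) follows from (7) and $\Psi=(P_k-P)\tau+\int\tau(p-f)$.

At a stationary point, $P_k(\phi/f)=\int\phi$ holds for $\phi=f$ and for the derivatives of $f$ in its $2m-1$ free parameters. If the weights are nonzero, these functions span all $e^{-a_jy}$ and $ye^{-a_jy}$, and hence all $\phi_l$. $\square$

For any $\nu\in\mathbb R^N$, put $\nu_0=1$ and define $\mathcal L_\nu x^l=\nu_l$. If $H_\nu=(\nu_{i+j})_{0\le i,j<m}$ is nonsingular, there is a unique monic polynomial $Q_\nu$ of degree $m$ with
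$$\mathcal L_\nu(x^iQ_\nu)=0,\qquad0\le i<m,\tag{12}$$
and it depends smoothly on $\nu$. The functional of $f\in\bar{\mathcal F}_m$ annihilates every smooth multiple of $\prod_j(x-x_j)$. So, whenever the relevant matrix is nonsingular, we have Prony's identities
$$Q_\nu(x)=\prod_j(x-x_j),\qquad Q_\mu(x)=\prod_j\{x-z(x_j)\}.\tag{13}$$

**Lemma 5.** *Let $0\ne\theta<1$. The zeros of $q_m$ are real and simple, $\xi_1$ has the sign of $-\theta$, and the others are positive. For $\nu$ in a neighbourhood $\mathcal U$ of $\nu^0$, the matrix $H_\nu$ is nonsingular, and there are unique nodes $x_1(\nu)<\dots<x_m(\nu)$ and weights $w_j(\nu)$ with $\sum_jw_jx_j^l=\nu_l$ for $0\le l\le N$. They are smooth in $\nu$, the weights are nonzero, and $x_j(\nu^0)=\xi_j$. For small $\epsilon$ they define a density $f_\nu\in\mathcal F_m$, regular uniformly over $\mathcal U$.*

*Proof.* Write $\mathcal L^0=\mathcal L_{\nu^0}$. We use the Laguerre identities
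$$\mathcal L^0(x^iq_l)=0\ \ (i<l),\qquad\mathcal L^0(x^lq_l)=l!(-\theta)_l,\qquad xq_m'=mq_m+m(m-1-\theta)q_{m-1}.\tag{14}$$
These are classical for $\theta<0$ (Szegő, 1975, Section 5.1). They are polynomial in $\theta$, so they hold for all $\theta$.

Let $\Gamma$ be gamma with shape $1-\theta$. Comparing moments gives $\mathcal L^0(xh)=-\theta Eh(\Gamma)$ for polynomials $h$. Thus $q_m$ is orthogonal, under the law of $\Gamma$, to all polynomials of degree at most $m-2$. It therefore changes sign at least $m-1$ times on $(0,\infty)$, so all its zeros are real and simple. Their product is $(-\theta)_m$, which determines the sign of $\xi_1$.

Let $h_j$ be the Lagrange basis polynomials at these zeros, and put $\omega_j=\mathcal L^0h_j$. Division by $q_m$ and (14) show that $\mathcal L^0h=\sum_j\omega_jh(\xi_j)$ for $\deg h\le N$. Taking $h=xh_j^2$ gives
$$\omega_j\xi_j=-\theta Eh_j(\Gamma)^2.$$
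So $\omega_1>0$, and the other weights have the sign of $-\theta$. In particular $\det H_{\nu^0}=\prod_j\omega_j\prod_{i<j}(\xi_i-\xi_j)^2\ne0$, and $Q_{\nu^0}=q_m$.

Near $\nu^0$ the zeros of $Q_\nu$ remain real and simple. The same interpolation gives smooth weights with the same signs, and (13) gives uniqueness. For $G(u)=\sum_jw_je^{-x_ju}$, these signs imply $e^{x_1u}G(u)\ge\min(w_1,1)$. Since $|G^{(l)}(u)|\le Ce^{-x_1u}$, regularity follows. $\square$

### B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Apply Lemma 2 with $f^*=f_{\nu(t)}$ and $r=2m$. With probability tending to one, the following holds uniformly over $f\in\bar{\mathcal F}_m$ with $\Lambda(f)\ge\Lambda(f^*)$.

First, $\|f-p\|_1=o(\epsilon^N)$, so $\mu\to\nu^0$ by Lemma 3. By (13) and Lemma 5, the $z(x_j)$ are distinct and tend to $\xi_j$. Thus $f\in\mathcal F_m$, with weights $w_j(\mu)\to\omega_j$ and nodes $x_j\to\xi_j$. It follows that $f=f_\nu$ with $\nu\to\nu^0$, and (7) gives $\Delta=o(\epsilon^N)$.

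Fix $\eta>0$ so small that, for large $n$, the ball $B=\{|\Delta|\le\eta\epsilon^N\}$ corresponds to a subset of $\mathcal U$. All the densities just considered lie in the interior of $B$. So the global maximum is attained, and every maximizer has the stated limit. By Lemma 4, every maximizer is a zero of $\Psi$.

For uniqueness we differentiate $\Psi$ on $B$. Write $\partial_i=\partial/\partial\nu_i$. Taylor's formula applied to $\partial_iG$ gives
$$\partial_if=e^{-y}\{\epsilon^i\pi_i+\bar O(\epsilon^{N+1})\}.$$
From (9) and the identity $e^yf-1=\sum_jw_j\{(1+\epsilon x_j)e^{-\epsilon x_jy}-1\}$, both $\partial_i\tau$ and its derivative in $y$ are $\bar O(\epsilon)$. By (7) and (11), uniformly on $B$,
$$\begin{aligned}\frac{\partial\Psi_l}{\partial\Delta_i}&=-\epsilon^{-i}\int\tau_l\,\partial_if+\epsilon^{-i}\int\partial_i\tau_l\,(dP_k-f\,dy)\\&=-M_{li}+O(\epsilon)+\epsilon^{1-i}O_p(k^{-1/2}+\epsilon^N)=-M_{li}+O_p(\epsilon).\end{aligned}\tag{15}$$
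Since $M$ is invertible and $B$ is convex, $\Psi$ is injective on $B$ with probability tending to one. $\square$

**Proof of Theorem 2.** Repeat the preceding proof with $P$ in place of $P_k$. Lemma 2 is replaced by Pinsker's inequality, and the random terms vanish. This gives a unique population maximizer, with coordinates $\bar\nu$ and $\bar\Delta$. By (10), $\bar\Delta=O(\epsilon^{N+1})$. Hence $\bar\nu=\nu(t)+O(\epsilon)$, which also proves Remark 3.

Let $\bar\tau$ be the function $\tau$ at this point. Then $\Psi(\bar\Delta)=(P_k-P)\bar\tau$ and $\Psi(\hat\Delta)=0$, so (15) gives
$$\{M+O_p(\epsilon)\}(\hat\Delta-\bar\Delta)=(P_k-P)\bar\tau.$$
The $L_l$, $l\ge1$, are centred and orthonormal under $e^{-y}dy$. By Lyapunov's theorem, $\sqrt k(P_k-P)\bar\tau$ converges to a standard normal vector. The last row of $M$ is $(0,\dots,0,1)$, and so
$$\sqrt k\,\epsilon^N(\hat\nu-\bar\nu)\xrightarrow{d}(0,\dots,0,\mathcal N).$$

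It remains to find $\partial_Nx_j$ at $\nu^0$. In (12), $\nu_N$ occurs only in the equation with $i=m-1$, where its coefficient is one. Differentiating (12) and using (14) gives $\partial_NQ_\nu=-q_{m-1}/\{(m-1)!(-\theta)_{m-1}\}$. By the last identity in (14),
$$\partial_Nx_j=\frac{q_{m-1}(\xi_j)}{(m-1)!\,(-\theta)_{m-1}\,q_m'(\xi_j)}=\frac{\xi_j}{m!\,(-\theta)_m}.$$
Since $\hat a_j-\bar a_j=\epsilon\{x_j(\hat\nu)-x_j(\bar\nu)\}$, the delta method proves the result for $\alpha=1$. Undoing the power transformation multiplies the exponents by $\alpha$. $\square$

### C. Proof of Theorem 3

For $f\in\bar{\mathcal F}_2$ we can write $\mathcal L\phi=\phi(x_2)-\kappa\,\phi[x_1,x_2]$, where $x_1\le x_2$ and the bracket denotes a divided difference. Thus
$$G(u)=e^{-x_2u}\Big\{1+\kappa\int_0^ue^{(x_2-x_1)s}ds\Big\},\qquad\nu_1=x_2-\kappa,\qquad\nu_1^2-\nu_2=\kappa(\kappa+x_1-x_2).\tag{16}$$
Nonnegativity of $G$ forces $\kappa\ge0$.

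Conversely, bounded parameters with $\kappa\ge0$ define a regular density for small $\epsilon$. Indeed,
$$G'=-x_2G+\kappa e^{-x_1u},\qquad0\le\kappa e^{-x_1u}\le(\kappa+x_2-x_1)G,$$
and higher derivatives are bounded through $G''=-(x_1+x_2)G'-x_1x_2G$.

Since $\nu_1(t)^2-\nu_2(t)\to\theta>0$, we may define $f^*$ by
$$\kappa=\{\nu_1(t)^2-\nu_2(t)\}^{1/2},\qquad x_1=x_2=\nu_1(t)+\kappa.$$
This density matches $\nu_1(t)$ and $\nu_2(t)$. Apply Lemma 2 with $r=3$. With probability tending to one, $\|f-p\|_1=O(\epsilon^3)$ uniformly over $f$ with $\Lambda(f)\ge\Lambda(f^*)$.

For these $f$, Lemma 3 gives $\mu_1\to\nu_1^0$, $\mu_2\to\nu_2^0$ and $\mu_3=O(1)$. Hence $\det H_\mu\to-\theta$, and $Q_\mu$ has bounded coefficients. By (13), $x_1$ and $x_2$ are bounded. So is $\kappa$, because $\mu_1=z(x_2)-\kappa z[x_1,x_2]$ and $z[x_1,x_2]\to1$. The maximum of $\Lambda$ is therefore attained by compactness, and every maximizer is regular. By (7) and (16),
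$$x_2-\kappa\to-\theta,\qquad\kappa(\kappa+x_1-x_2)\to\theta.\tag{17}$$
In particular $\kappa>0$.

If a maximizer has $x_1=x_2$, then (17) gives $\kappa\to\sqrt\theta$ and $x_j\to\sqrt\theta-\theta$.

If a maximizer has $x_1<x_2$, it is an interior stationary point. Its weights are nonzero because $\det H_\nu\to-\theta$. Lemma 4 gives $\Delta=O_p(\epsilon^4+k^{-1/2})=o_p(\epsilon^3)$, and hence $\nu=\nu^0+o_p(1)$. By (13) and (14), $x_1$ and $x_2$ are within $o_p(1)$ of the zeros of $q_2$. For $\theta=1$ both zeros equal $0=\sqrt\theta-\theta$. For $\theta>1$ they are not real, so the probability of this case tends to zero.

Finally, a maximizer with $x_1=x_2$ and $\kappa>0$ is not in $\mathcal F_2$. Lowering $x_1$ slightly gives members of $\mathcal F_2$ whose likelihood is arbitrarily close to the maximum. So for $\theta>1$ the supremum over $\mathcal F_2$ is not attained. $\square$

### D. Proof of Theorem 4

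We no longer condition on $T$. Put $s=\log(n/k)$, $\epsilon=1/s$ and $s_i=\log(n/i)$. Let $V$ be the inverse of $y\mapsto y-\log g(y)$ near infinity, and let $\ell=\log V'$. With $\chi=g'/g$, condition (2) gives $\chi^{(j)}(y)\sim\theta(-1)^jj!\,y^{-j-1}$. Since $V(s)\sim s$ and $\ell=-\log\{1-\chi(V)\}$, the chain rule yields
$$\ell^{(j)}(s)\sim\theta(-1)^jj!\,s^{-j-1},\qquad0\le j\le3.\tag{18}$$

We have $\hat\alpha_{FH}=e^{-\hat\gamma}$, where $(\hat\gamma,\hat b,\hat\beta_1)$ minimizes
$$J(\eta)=\sum_{i=1}^k(\eta_i+Y_ie^{-\eta_i}),\qquad\eta_i=\gamma+b(i/k)^{\beta_1}.$$
Choose $\eta^*$ so that $\gamma^*+b^*e^{-\beta_1^*y}$ agrees with $\ell(s+y)$ to second order at $y=0$. By (18),
$$\beta_1^*=-\frac{\ell''(s)}{\ell'(s)}\sim2\epsilon,\qquad b^*=\frac{\ell'(s)^2}{\ell''(s)}\sim\frac{\theta\epsilon}2,\qquad\gamma^*=\ell(s)-b^*\sim\frac{\theta\epsilon}2.\tag{19}$$
The errors $d_i=\ell(s_i)-\eta_i^*$ satisfy $|d_i|\le C\min\{\epsilon,\epsilon^4\log^3(k/i)\}$. With $P$ now the uniform law on $\{1,\dots,k\}$, this gives $Pd^2=O(\epsilon^8)$.

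We first control the noise. By Rényi's representation we may write $\log X_{n,n-i+1}=V(S_i)$ for $i\le k+1$, where $S_i=\sum_{j=i}^nW_j/j$ and the $W_j$ are independent standard exponential variables. This is valid on the event $S_{k+1}>s/2$, whose probability tends to one. By the mean value theorem, for some $\tilde S_i\in[S_{i+1},S_i]$,
$$R_i:=Y_ie^{-\eta_i^*}=W_i\exp\{d_i+\ell(\tilde S_i)-\ell(s_i)\}.$$
Thus $R_i/W_i\in[1/2,2]$ and $|R_i-W_ie^{d_i}|\le C\epsilon^2W_i|\tilde S_i-s_i|$. The fourth moments of $S_i-s_i$ and $S_{i+1}-s_i$ are $O(i^{-2})$, so
$$\sum_{i=1}^k(R_i-W_ie^{d_i})^2=o_p(\log k).$$

Let $\zeta$ give mass $(R_i-e^{d_i})/k$ to $i$. On each interval, apply Bernstein's inequality to the sum of the $e^{d_i}(W_i-1)$, and the Cauchy–Schwarz inequality to the remainder. This shows that $\zeta$ satisfies (8) with probability tending to one.

Now let $J(\eta)\le J(\eta^*)$ and put $u=\eta-\eta^*$, so that
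$$\sum_i\{u_i+R_i(e^{-u_i}-1)\}\le0.\tag{20}$$
The bounds below hold uniformly over such $\eta$, with probability tending to one. Since $u_i+\frac12R_ie^{-u_i}\ge\log(R_i/2)$, (20) gives
$$\tfrac12\sum_iR_ie^{-u_i}\le\sum_i\{R_i-\log(R_i/2)\}\le Ck.$$
As $\min_iR_i\ge k^{-2}$, we get $e^{-u_i}\le Ck^3$.

Put $v=2\log\{(1+e^{-u})/2\}$. Then $|v|\le C\log k$. The sequence $u$ has at most two monotone pieces, so Lemma 1 applies to $v$. We also have the elementary bounds
$$v\le e^{-u}-1,\qquad|v|\le2|u|,\qquad u+v=2\log\cosh(u/2)\ge\psi(u)/5.$$
Write $A^2=P\psi(u)$. Splitting according to whether $|u|\le1$ gives $P|du|\le C(\epsilon^4A+\epsilon A^2)$. By (20) and Lemma 1,
$$0\ge P(u+v)+P\{(e^d-1)v\}+\zeta v\ge\tfrac15A^2-C(\epsilon^4A+\epsilon A^2+\delta A+\delta^2).$$
Hence $A\le C(\epsilon^4+\delta)$, and $P|u|\le A+A^2=o(\epsilon^3)$.

By averaging, there is an $i\in[k/8,k/4]$ with $|u_i|+|u_{2i}|+|u_{4i}|=o(\epsilon^3)$. We recover the parameters from these three points by the extrapolation formula of Aitken (1926). Put $b'=b(4i/k)^{\beta_1}$ and
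$$D_1=\eta_{2i}-\eta_{4i}=b'(2^{-\beta_1}-1),\qquad D_2=\eta_i-2\eta_{2i}+\eta_{4i}=b'(2^{-\beta_1}-1)^2.$$
For $\eta^*$ these have exact orders $\epsilon^2$ and $\epsilon^3$, by (19). Passing from $\eta^*$ to $\eta$ therefore changes each by a factor $1+o(1)$. Now
$$2^{-\beta_1}-1=D_2/D_1,\qquad b'=D_1^2/D_2,\qquad\gamma=\eta_{4i}-b'.$$
It follows that $\beta_1\sim2\epsilon$, $b\sim\theta\epsilon/2$ and $\gamma\sim\theta\epsilon/2$.

So $\{J\le J(\eta^*)\}$ lies in a compact subset of the parameter space, and the minimum is attained. Every minimizer gives $\hat\alpha_{FH}=1-\theta\epsilon/2+o_p(\epsilon)$. Since $\epsilon\log T\xrightarrow{p}1$, the theorem follows. $\square$
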